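\documentclass[twocolumn,nameyear]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Bcal}{{\mathcal B}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\hfill$\square$}

\begin{document}

\begin{frontmatter}

\title{Counting and Prescribing the Admissible Bandwidth \\ Intervals of Linear Disturbance Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Disturbance observer, Robust stability, Interval plants, Stability intervals
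\end{keyword}

\begin{abstract}
This paper determines, up to a constant factor, how many intervals of Q-filter time constants can robustly stabilize a linear disturbance observer (DOB) when the plant coefficients vary independently in intervals. If $l$ is the filter order and $m$ is the sum of the plant and controller orders, there are at most $224\,lm$ intervals, and for rational data they can be computed exactly in polynomial time. For all $l\ge1$ and $m\ge2$, some loop with one uncertain coefficient has more than $l\lfloor m/2\rfloor$ intervals. We also prove a converse to the known finiteness theorem. For a fixed filter, every nonempty finite union of open subintervals of $(0,\infty)$ is the admissible set of some plant family and controller if and only if the frequency response of the filter takes some value at exactly one positive frequency. This condition holds for all filters without imaginary-axis zeros and all filters of order at most four, and it fails for an explicit fifth-order filter.
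\end{abstract}

\end{frontmatter}

\section{Introduction}

A disturbance observer (DOB) is tuned mainly through the time constant $\tau>0$ of its Q-filter \citep{SariyildizOboeOhnishi20}, and conditions for robust stability at small $\tau$ are classical \citep{ShimJo09}. For interval plants, \citet{ChangKim26} used the exact tests of \citet{Chang20} to prove that the set of all admissible $\tau$ is a finite union of open intervals. Their construction examines all pairs of corner polynomials, whose number can be exponential in the plant order, and their example has two intervals. \citet{KimChen26} obtained the finiteness statement for affine uncertainty and optimized an $H_\infty$ criterion over the admissible set. For parameters that enter a fixed characteristic polynomial linearly, sharp counts of stability regions are available \citep{Gryazina04,BuMesbahi19}. These counts do not cover the DOB, where $\tau$ enters polynomially and a continuum of plants must be stabilized.

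This paper strengthens the theorem of \citet{ChangKim26} in two ways. First, it makes the theorem quantitative. For a filter of order $l$ and a nominal loop of order $m\ge2$, the largest possible number of intervals lies between $lm/3$ and $224\,lm$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound needs no genericity assumption and comes with a polynomial-time procedure for rational data. Second, it identifies the filters for which the converse holds. If the frequency response takes some value at exactly one positive frequency, any union of $K\ge1$ open intervals is realized exactly by a third-order plant with one uncertain coefficient and a controller of order $O(K)$, where the constant depends on the filter. For every other filter, even $(0,1)\cup(1,\infty)$ cannot occur (Theorem~\ref{thm:real}).

\section{Problem Formulation}\label{sec:problem}

We adopt the setting of \citet{ChangKim26}. With reference $r$, disturbance $d$, control $u$, and output $y$, the loop is
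\begin{equation}\label{eq:loop}
\begin{split}
y&=P(s)(u+d),\\
u&=C(s)(r-y)-Q(\tau s)\big(P_\nom^{-1}(s)y-u\big).
\end{split}
\end{equation}
For integers $n\ge\nu\ge1$, let $\Bcal$ be the box of all pairs
\[
N(s)=\sum_{j=0}^{n-\nu}\beta_js^j,\qquad D(s)=\sum_{i=0}^n\alpha_is^i
\]
with $\alpha_i\in[\underline\alpha_i,\bar\alpha_i]$ and $\beta_j\in[\underline\beta_j,\bar\beta_j]$. Each pair is assumed coprime and of degrees exactly $n-\nu$ and $n$. The plant family is $\Pcal:=\{N/D:(N,D)\in\Bcal\}$, and $P_\nom=N_\nom/D_\nom$ with $(N_\nom,D_\nom)\in\Bcal$. The controller $C=N_C/D_C$ is proper and in lowest terms. Put
\[
n_C:=\deg D_C,\quad m:=n+n_C,\quad h:=m+n-\nu .
\]
A \emph{Q-filter} of order $l$ is a strictly proper real rational function $Q(z)=N_Q(z)/D_Q(z)$, in lowest terms, such that $D_Q$ is Hurwitz of degree $l$ and $Q(0)=1$. In \eqref{eq:loop} its relative degree must be at least $\nu$. All plants constructed below have $\nu=1$, so they are compatible with every Q-filter. We write $S:=1-Q$ and $\ii:=\sqrt{-1}$. Note that $\im Q(\ii\theta)\not\equiv0$, since the location of the poles excludes $Q(z)\equiv Q(-z)$.

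Treating $z$ as independent of $s$, define
\begin{align*}
p_D(s,z)&:=D_CN_\nom\big(D_Q(z)-N_Q(z)\big),\\
p_N(s,z)&:=N_CN_\nom D_Q(z)+D_CD_\nom N_Q(z),
\end{align*}
where suppressed arguments equal $s$, and
\begin{equation}\label{eq:delta}
\delta(s;\tau;P):=D(s)p_D(s,\tau s)+N(s)p_N(s,\tau s).
\end{equation}
The \emph{admissible set} $\Rcal$ consists of all $\tau>0$ for which \eqref{eq:loop} is internally stable for every $P\in\Pcal$. The following facts are quoted from \citet[Lemmas~1 and~2, Theorem~1]{ChangKim26}, who attribute the first to \citet{Chang20}.

\begin{proposition}\label{prop:known}
A number $\tau>0$ lies in $\Rcal$ if and only if $\delta(s;\tau;P)$ is Hurwitz for all $P\in\Pcal$. All these polynomials have degree $h+l$. The set $\Rcal$ is a finite union of open intervals.
\end{proposition}

The last assertion raises the following problem.

\begin{problem}
Determine how the number of connected components of $\Rcal$ can grow with $l$ and $m$. Determine also the Q-filters for which every nonempty finite union of open subintervals of $(0,\infty)$ equals $\Rcal$ for some $\Pcal$, $P_\nom$, and $C$.
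\end{problem}

\section{Main Result}\label{sec:main}

We first reduce robust stability to $32$ segments. We then bound the number of intervals from above and from below. The last subsection treats the realization of a prescribed set.

\subsection{Reduction of the Stability Condition}

With $\chi:=D_\nom D_C+N_\nom N_C$, equation \eqref{eq:delta} gives
\begin{equation}\label{eq:nom}
\begin{split}
\delta(s;\tau;P_\nom)&=\chi(s)N_\nom(s)D_Q(\tau s),\\
\delta(0;\tau;P)&=\beta_0\,\chi(0)D_Q(0).
\end{split}
\end{equation}
Hence $\Rcal$ is empty unless
\begin{equation}\label{eq:nec}
\chi N_\nom\text{ is Hurwitz and }0\notin[\underline\beta_0,\bar\beta_0].
\end{equation}

As in Kharitonov's theorem, alternating endpoints give two even parts of $N$ that minimize and maximize $\re N(\ii\omega)$ for all $\omega>0$ simultaneously. Two odd parts do the same for $\im N(\ii\omega)$, and likewise for $D$. Linear interpolation in each of these four parts defines $(N_t,D_t)\in\Bcal$ for $t\in[0,1]^4$. Set
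\[
\Delta_t(\omega,\theta):=D_t(\ii\omega)p_D(\ii\omega,\ii\theta)+N_t(\ii\omega)p_N(\ii\omega,\ii\theta).
\]
This expression is affine in $t$. For $\omega>0$, the numbers $\Delta_t(\omega,\tau\omega)$ are exactly the values $\delta(\ii\omega;\tau;P)$, $P\in\Pcal$.

The next proposition is a form of the generalized Kharitonov theorem of \citet{ChapellatBhattacharyya89}. A proof is included for completeness.

\begin{proposition}\label{prop:edges}
Assume \eqref{eq:nec} and let $\tau>0$. Then $\tau\notin\Rcal$ if and only if $\Delta_t(\omega,\tau\omega)=0$ for some $\omega>0$ and some $t$ on one of the $32$ edges of $[0,1]^4$.
\end{proposition}
\begin{proof}
Sufficiency is clear. Let $\tau\notin\Rcal$. The box is connected, the nominal polynomial is Hurwitz, and the degree is constant, so some $\delta(s;\tau;P)$ has a root $\ii\omega$ with $\omega\ge0$. By compactness there is a least such $\omega$, and it is positive by \eqref{eq:nom} and \eqref{eq:nec}.

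The origin belongs to the convex set of values $\Delta_t(\omega,\tau\omega)$. If it were an interior point, it would lie strictly inside a triangle of such values, and this would persist for slightly smaller $\omega$. Hence the set has a supporting line through the origin. The points $t$ mapped into this line form a face of the cube, whose image is the segment spanned by the images of its vertices. Since the edge graph of a face is connected, this segment is covered by images of edges of the cube.
\end{proof}

\subsection{Number of Admissible Intervals}

In the variables $(\omega,\theta)$, the degree contributed by the nominal loop is separated from that contributed by the filter. The following lemma exploits this separation. Call $f\in\CC[\omega,\theta]$ \emph{symmetric} if each of the real polynomials $\re f$ and $\im f$ is even or odd under $(\omega,\theta)\mapsto(-\omega,-\theta)$. Its \emph{bidegree} is the pair of its degrees in $\omega$ and $\theta$.

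\begin{lemma}\label{lem:persist}
Let $f$ be symmetric of bidegree at most $(a,b)$. There is a set $\Sigma(f)$ of at most $ab$ positive numbers with the following property. If $\omega^\circ,\tau^\circ>0$, $f(\omega^\circ,\tau^\circ\omega^\circ)=0$, and $\tau^\circ\notin\Sigma(f)$, then there is a continuous function $\omega(\tau)$ near $\tau^\circ$ with $\omega(\tau^\circ)=\omega^\circ$ and $f(\omega(\tau),\tau\omega(\tau))=0$.
\end{lemma}
\begin{proof}
For $f\equiv0$ take $\Sigma(f)=\emptyset$. Otherwise write $f=g(X+\ii Y)$ with $g,X,Y$ real and $X,Y$ coprime. Among the distinct real irreducible factors of $g$, let $g_0$ be the product of the homogeneous ones other than $\omega$ and $\theta$, and let $g_1$ be the product of the nonhomogeneous ones. By unique factorization, each of $g,g_1,X,Y$ is even or odd.

Let $\mathcal E:=\omega\partial_\omega+\theta\partial_\theta$. Since $g_1$ is squarefree, an irreducible factor $p$ of $g_1$ that divides $\mathcal Eg_1$ also divides $\mathcal Ep$. Then $\mathcal Ep$ is a constant multiple of $p$, so $p$ is homogeneous, which is impossible. Thus $g_1$ and $\mathcal Eg_1$ are coprime.

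Let $\Sigma(f)$ consist of the ratios $\theta/\omega$ at all solutions with $\omega,\theta>0$ of
\[
g_0=0,\quad\text{or}\quad g_1=\mathcal Eg_1=0,\quad\text{or}\quad X=Y=0.
\]
Denote the bidegrees of $g_0$, $g_1$, and $X+\ii Y$ by $(e,e)$, $(a_1,b_1)$, and $(a_2,b_2)$. Their sum is at most $(a,b)$. The first equation gives at most $e$ ratios. By B\'ezout's theorem on $\mathbb P^1\times\mathbb P^1$ \citep[Chapter~4]{Shafarevich13}, two coprime polynomials of bidegree at most $(a_k,b_k)$ have at most $2a_kb_k$ common zeros. By symmetry, at most half of them lie in the positive quadrant. Therefore
\[
|\Sigma(f)|\le e+a_1b_1+a_2b_2\le ab.
\]
If $\tau^\circ\notin\Sigma(f)$, the given zero satisfies $g_1=0$ and $\mathcal Eg_1\ne0$. The derivative of $g_1(\omega,\tau\omega)$ in $\omega$ is $\omega^{-1}\mathcal Eg_1$, so the implicit function theorem applies.
\end{proof}

For an edge of the cube with vertices $t$ and $t'$, we have
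\[
\Delta_{t'}-\Delta_t=w(\ii\omega)\,p(\ii\omega,\ii\theta),
\]
where $p\in\{p_D,p_N\}$ and $w$ is a difference of two even parts or of two odd parts. Define the real polynomial $G_{tt'}(\omega,\theta)$ as $\im(\Delta_t\bar p)$ in the even case and as $\re(\Delta_t\bar p)$ in the odd case. In both cases,
\begin{equation}\label{eq:G}
\big|\im(\Delta_t\overline{\Delta_{t'}})\big|=|w(\ii\omega)|\,|G_{tt'}|.
\end{equation}
The polynomials $\Delta_t$ and $G_{tt'}$ are symmetric, of bidegrees at most $(h,l)$ and $(h+m,2l)$. Let $\Ccal$ be the union of the sets $\Sigma(\Delta_t)$ over the $16$ vertices and the sets $\Sigma(G_{tt'})$ over the $32$ edges.

\begin{theorem}\label{thm:upper}
Every endpoint in $(0,\infty)$ of a component of $\Rcal$ belongs to $\Ccal$, and $|\Ccal|\le(80h+64m)\,l$. In particular, $\Rcal$ has at most $224\,lm$ components. If all data are rational, $\Rcal$ can be computed exactly, with endpoints given as real algebraic numbers, in time polynomial in the binary input length.
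\end{theorem}
\begin{proof}
Lemma~\ref{lem:persist} gives $|\Ccal|\le16hl+64(h+m)l$. Let $\tau^\circ\in(0,\infty)$ be an endpoint, and suppose that $\tau^\circ\notin\Ccal$. Since $\Rcal$ is nonempty and open, \eqref{eq:nec} holds and $\tau^\circ\notin\Rcal$. Proposition~\ref{prop:edges} provides $\omega^\circ>0$ and adjacent vertices $t,t'$ such that the segment $[\Delta_t,\Delta_{t'}]$ contains the origin at $(\omega^\circ,\tau^\circ\omega^\circ)$.

If $\Delta_t$ or $\Delta_{t'}$ vanishes there, Lemma~\ref{lem:persist} continues this zero to all $\tau$ near $\tau^\circ$. Otherwise the two numbers are nonzero and point in opposite directions. Then $w(\ii\omega^\circ)\ne0$, and by \eqref{eq:G},
\[
G_{tt'}=0,\qquad \re(\Delta_t\overline{\Delta_{t'}})<0.
\]
Lemma~\ref{lem:persist} continues the zero of $G_{tt'}$, and the strict inequality persists along it. By \eqref{eq:G}, the segment still contains the origin. In both cases a neighborhood of $\tau^\circ$ is disjoint from $\Rcal$, a contradiction. Hence there are at most $|\Ccal|+1$ components, and $h\le2m-1$ gives the stated bound.

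For the computation, first check \eqref{eq:nec} with Hurwitz determinants. If it holds, Proposition~\ref{prop:edges} describes $(0,\infty)\setminus\Rcal$ by $32$ existential formulas of polynomial size and degree. Each has three variables: $\tau$, $\omega$, and the position on the edge. For a fixed number of variables, quantifier elimination has polynomial bit complexity, and so do univariate root isolation and sign determination \citep[Chapters~10 and~14]{BasuPollackRoy06}.
\end{proof}

The next theorem shows that the product $lm$ is needed even when only one coefficient is uncertain.

\begin{theorem}\label{thm:lower}
Let $Q$ be a Q-filter, and let $q$ be the number of distinct positive zeros of $\im Q(\ii\theta)$. Let $n\ge1$ and $n_C\ge0$ satisfy $m=n+n_C\ge2$. Then there are a minimum-phase family of order $n$ with one uncertain coefficient, a nominal model, and a controller of order $n_C$ for which $\Rcal$ has at least
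\[
1+(q+1)\lfloor m/2\rfloor
\]
components.
\end{theorem}
\begin{proof}
The function $v(\theta):=|\im Q(\ii\theta)|$ tends to zero at $0$ and at $\infty$. Hence there are $\vartheta>0$ and $0<\theta_0<\dots<\theta_{2q+2}$ such that $v(\theta_k)>\vartheta$ for odd $k$, $v(\theta_k)<\vartheta$ for even $k$, and $v<\vartheta$ at all positive points outside $[\theta_0,\theta_{2q+2}]$. Let $J:=\lfloor m/2\rfloor$, take $\Omega>\theta_{2q+2}/\theta_0$, and put
\[
\omega_j:=\Omega^{-j},\qquad \tau_{jk}:=\theta_k\Omega^j,\qquad j=1,\dots,J.
\]
The numbers $\tau_{jk}$ increase in lexicographic order. The quantity $\max_i v(\tau_{jk}\omega_i)$ is larger than $\vartheta$ for odd $k$ and smaller than $\vartheta$ for even $k$.

The residue of $\prod_{i=1}^Js^2/(s^2+\omega_i^2)$ at $\ii\omega_j$ has the form $\ii\varrho_j$ with $\varrho_j$ real and nonzero. For small $\epsilon>0$, set
\[
\chi(s):=(s+\epsilon)^{m-2J}\prod_{j=1}^J\big((s+\epsilon\vartheta|\varrho_j|)^2+\omega_j^2\big).
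\]
Take $N=N_\nom=(s+1)^{n-1}$ and $D_C=s^{n_C}$. Let $N_C$ be the Taylor polynomial of $\chi/N_\nom$ at $0$ of degree less than $n_C$, with $N_C=0$ if $n_C=0$. Then $D_\nom:=(\chi-N_\nom N_C)/s^{n_C}$ is a monic polynomial of degree $n$, and $\chi$ is the nominal characteristic polynomial. Define the family by
\[
D=D_\nom+\mu\epsilon s^n,\qquad \mu\in[-1,1].
\]
The controller is in lowest terms because $\chi(0)\ne0$. If $n\ge2$, then $|D(-1)|\ge|\chi(-1)|-\epsilon>0$ for small $\epsilon$, so all pairs $(N,D)$ are coprime. Equation \eqref{eq:delta} becomes
\[
\delta=N_\nom(s)D_Q(\tau s)\big[\chi(s)+\mu\epsilon s^mS(\tau s)\big].
\]

Fix $\tau$ and let $\epsilon\to0$. All estimates below are uniform in $\mu$. All but $m$ roots of $\delta$ tend to the roots of the Hurwitz polynomial $N_\nom(s)D_Q(\tau s)$. The others are perturbations of simple roots. If $m$ is odd, one of them is $-\epsilon+O(\epsilon^2)$. The root near $\ii\omega_j$ is
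\[
\ii\omega_j-\epsilon\vartheta|\varrho_j|-\epsilon\mu\,\ii\varrho_jS(\ii\tau\omega_j)+O(\epsilon^2),
\]
and the maximum of its real part over $\mu$ is
\[
\epsilon|\varrho_j|\big(v(\tau\omega_j)-\vartheta\big)+O(\epsilon^2).
\]
There are finitely many $\tau_{jk}$, so for small $\epsilon$ we have $\tau_{jk}\in\Rcal$ exactly when $k$ is even. Thus $(q+1)J$ inadmissible points separate $(q+1)J+1$ nonempty groups of admissible points.
\end{proof}

\begin{remark}\label{rem:order}
The filter $(1-z)^{l-1}/(1+z)^l$ has phase $-(2l-1)\arctan\theta$, so $q=l-1$. For given $l$, $n$, and $n_C$ with $m\ge2$, the largest number of components therefore lies between $1+l\lfloor m/2\rfloor>lm/3$ and $224\,lm$. We do not determine the best constant. The same order is attained by every filter with constant numerator, such as $1/(1+z)^l$. Its phase decreases strictly from $0$ to $-l\pi/2$, so $q+1=\lceil l/2\rceil$.
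\end{remark}

\subsection{Realization of a Prescribed Admissible Set}

Call $\theta^\circ>0$ a \emph{simple frequency} of $Q$ if $Q(\ii\theta)\ne Q(\ii\theta^\circ)$ for every other $\theta>0$. The next lemma shows that, if a simple frequency exists, there is one at which a line supports the Nyquist plot. Its proof factors the frequency response through a Blaschke product, an idea familiar from the study of self-intersections of images of the circle; see \citet{Quine73} for the polynomial case.

\begin{lemma}\label{lem:peak}
Let $Q$ be a Q-filter.
\begin{enumerate}
\item[(i)] If $l\le4$, or if $Q$ has no zero on the imaginary axis, then $Q$ has a simple frequency.
\item[(ii)] If $Q$ has a simple frequency, there is $c_*\in\CC$ such that
\[
\psi(x):=\re\big(c_*S(\ii e^x)\big)
\]
has maximum $1$ on $\RR$, attained at a single point $x_*$, with $\psi''(x_*)<0$ and $\psi(\pm\infty)<1$.
\end{enumerate}
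\end{lemma}
\begin{proof}
Put $\Gamma(\theta):=Q(\ii\theta)$. All its poles lie in the open upper half-plane, and $\Gamma(-\theta)=\overline{\Gamma(\theta)}$ on $\RR$. By L\"uroth's theorem, the subfield $\RR(\re\Gamma,\im\Gamma)$ of $\RR(\theta)$ is generated by one function $\phi$, unique up to a real M\"obius transformation. Thus $\Gamma=R\circ\phi$ with $R$ rational, and $k:=\deg\phi\le l$. Since $\Gamma(0)\ne\Gamma(\infty)$, we may normalize $\phi(0)=0$ and $\phi(\infty)=\infty$. Then $\phi(-\theta)$ is a generator with the same normalization, so $\phi(-\theta)=\pm\phi(\theta)$. As $\Gamma$ is not even, $\phi$ is odd.

Let $p$ be a pole of $R$. It is finite because $R(\infty)=0$. The $k$ solutions $z_j$ of $\phi=p$ are poles of $\Gamma$ and hence lie in the upper half-plane. In particular $p\notin\RR$, and
\[
\frac{\phi(\theta)-p}{\phi(\theta)-\bar p}=\prod_{j=1}^k\frac{\theta-z_j}{\theta-\bar z_j}.
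\]
The right side winds $k$ times around the unit circle, strictly monotonically, as $\theta$ traverses $\RR$. After a possible change of sign, $\phi$ therefore increases between its real poles, and $k=2b+1$, where $b$ is the number of positive poles. On $(0,\infty)$, $\phi$ takes each positive value $b+1$ times and each other value in $\RR\cup\{\infty\}$ exactly $b$ times. If $b\ge2$, there is no simple frequency.

Since $\phi$ is a rational function of $\re\Gamma$ and $\im\Gamma$, there is a finite set $Z\supseteq\{0,1\}$, closed under conjugation, with the following property. For $w\in\Gamma(\RR)\setminus Z$, the real solutions of $\Gamma=w$ are exactly those of $\phi=\phi_w$, for a single real number $\phi_w\ne0$. Because $\phi_{\bar w}=-\phi_w$, one of $w,\bar w$ is attained at $b$ positive frequencies and the other at $b+1$. Hence a simple frequency exists if and only if $b\le1$. In that case one of $w,\bar w$ is attained exactly once, for every such $w$. Now (i) follows, since $2b+1\le l$ and every real pole of $\phi$ is a zero of $\Gamma$.

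For (ii), let $|c|=1$ and $u_c:=\re(c(1-\Gamma))$. This function is harmonic and nonconstant near the closed lower half-plane, including $\infty$. By the maximum principle it is nonconstant on $\RR$. Thus no arc of $\Gamma(\RR)$ is straight, and $\im(\Gamma''\overline{\Gamma'})\not\equiv0$. Let $E\subset\RR\cup\{\infty\}$ be the finite set on which $\Gamma\in Z$ or $\im(\Gamma''\overline{\Gamma'})=0$. It contains $0$ and $\infty$ and is invariant under $\theta\mapsto-\theta$.

At a maximizer of $u_c$ on $\RR\cup\{\infty\}$ we have $\re(c\Gamma')=0$, while Hopf's boundary lemma gives $\Gamma'\ne0$. At $\infty$, these statements refer to the coordinate $1/\theta$. So each point is a maximizer for at most two values of $c$, and for all but finitely many $c$ no maximizer lies in $E$. Moreover, the convex hull of the curve has at most countably many edges. Hence we can choose $c$ so that all maximizers lie outside $E$ and have the same image $w$ under $\Gamma$.

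Replacing $(c,w)$ by $(\bar c,\bar w)$ if necessary, we may assume that exactly one maximizer $\theta_*$ is positive. The numbers $\Gamma'(\theta_*)$ and $\Gamma''(\theta_*)$ are linearly independent over $\RR$, so $u_c''(\theta_*)\ne0$. Also $u_c(\theta_*)$ exceeds both $u_c(0)=0$ and $u_c(\infty)$. Take $c_*:=c/u_c(\theta_*)$ and $x_*:=\log\theta_*$.
\end{proof}

Suppose that $Q$ has a simple frequency, and write $x=\log\tau$. We will use \emph{profiles}
\begin{equation}\label{eq:profiles}
\begin{split}
f_0(x)&=c_0\re Q(\ii\omega_0e^x),\qquad c_0>0,\\
f_j(x)&=\re\big(c_jS(\ii\omega_je^x)\big),\qquad c_j\in\CC,\ j\ge1,
\end{split}
\end{equation}
with \emph{frequencies} $\omega_j>0$. Profiles are uniformly continuous, and a change of frequency translates the graph. In the construction below, a lightly damped mode at $\omega_j$ loses robust stability approximately where $f_j\ge1$.

Fix a compact interval $I_*$, with $x_*$ in its interior, on which $\psi''<0$. Let $\sigma\in[0,1)$ be the supremum of $\psi$ outside $I_*$. A \emph{sharp} profile is one of the form
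\[
\kappa\,\psi(x+\log\omega),\qquad \kappa\ge1,\quad \kappa\sigma<1.
\]
The set on which it is at least $1$ is a compact interval, called its \emph{window}. The length of the window is continuous and strictly increasing in $\kappa$, and is zero at $\kappa=1$. Hence there is $\lambda>0$ such that every compact interval of length at most $\lambda$, including a point, is the window of a unique sharp profile.

\begin{lemma}\label{lem:cover}
Suppose that $Q$ has a simple frequency. Let $F\subset\RR$ be a closed set whose complement has $K$ components, $1\le K<\infty$. Then there are $\eta>0$ and profiles $f_0,\dots,f_J$ with distinct frequencies, where $J/K$ is bounded in terms of $Q$ only. They are divided into sharp profiles and \emph{coarse} profiles, the latter including $f_0$, so that:
\begin{enumerate}
\item[(i)] all windows of the sharp profiles lie in $F$;
\item[(ii)] all coarse profiles are at most $1-\eta$ outside $F$;
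\item[(iii)] at each point of $F$ outside the windows, some coarse profile is at least $1+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v(x):=\pm\im S(\ii e^x)$, with the sign that makes $v$ positive for large $x$. This is a nonzero rational function of $e^x$, and it tends to zero at $\pm\infty$. Choose $L\ge\lambda$ so that $v$ is strictly monotone on $(-\infty,-L]$ and on $[L,\infty)$, with $|S(\ii e^x)|\le1/4$ on the first half-line and $|Q(\ii e^x)|\le1/4$ on the second. For large $\kappa$, the set
\[
I_\kappa:=[-L,L]\cup\{x:\kappa v(x)\ge1\}
\]
is a compact interval whose length is continuous in $\kappa$ and tends to infinity. So there is $\Lambda$, depending only on $Q$, such that every length at least $\Lambda$ occurs.

The set $F$ has at most $K+1$ components. To each we assign at most one coarse profile and a \emph{remainder}, as follows.
\begin{enumerate}
\item[(a)] For $(-\infty,b]$, take $f_0=2\re Q(\ii e^{x-b+L})$ and the remainder $[b-2L,b]$.
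\item[(b)] For $[a,\infty)$, take $2\re S(\ii e^{x-a-L})$ and the remainder $[a,a+2L]$.
\item[(c)] For $[a,b]$ with $b-a\ge\Lambda+2L$, choose $\kappa$ and a translation that maps $I_\kappa$ onto $[a+L,b-L]$, and take the translate of $\kappa v$. The remainder consists of $[a,a+2L]$, $[b-2L,b]$, and the translate of $[-2L,2L]$.
\item[(d)] For a shorter component, take no coarse profile. The remainder is the whole component.
\end{enumerate}
If (a) does not occur, take any $f_0$ with $|f_0|\le1/2$. By the choice of $L$, there is $\eta>0$ such that each assigned profile is at most $1-2\eta$ outside its component and at least $1+2\eta$ on the component minus the remainder.

A component shorter than $\lambda$ is a single window. Every other remainder consists of at most three intervals with lengths between $\lambda$ and $\Lambda+4L$. It is therefore a union of boundedly many distinct windows of length exactly $\lambda$. This gives (i)--(iii) and the bound on $J$.

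Two sharp profiles in the same component have the same $\kappa$ and different windows, so their frequencies differ. A sharp profile peaks at $x_*-\log\omega$, a point of its window, so sharp profiles in different components also have different frequencies. Finally, small changes of the coarse frequencies make all frequencies distinct and alter each coarse profile by at most $\eta$.
\end{proof}

\begin{theorem}\label{thm:real}
For a Q-filter $Q$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $Q$ has a simple frequency.
\item[(ii)] Every nonempty finite union $U$ of open subintervals of $(0,\infty)$ equals $\Rcal$ for some $\Pcal$, $P_\nom$, and $C$.
\item[(iii)] $(0,1)\cup(1,\infty)$ equals $\Rcal$ for some $\Pcal$, $P_\nom$, and $C$.
\end{enumerate}
When they hold, a set $U$ with $K$ components is realized by a family
\begin{equation}\label{eq:family}
P(s)=\frac{s^2+\beta_1s+\beta_0}{(s+1)^3},
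\end{equation}
in which only $\beta_1$ is uncertain, and a controller of order at most $A_QK$, where $A_Q$ depends only on $Q$.
\end{theorem}
\begin{proof}
Clearly (ii) implies (iii). Assume (iii). By Proposition~\ref{prop:edges}, $\Delta_t(\omega,\omega)=0$ for some $t$ and $\omega>0$. The quotient $\Delta_t(\omega,\theta)/D_Q(\ii\theta)$ depends on $\theta$ only through $Q(\ii\theta)$. Hence $Q(\ii\theta)=Q(\ii\omega)$ with $\theta>0$ implies $\theta/\omega\notin\Rcal$, that is, $\theta=\omega$. This proves (i).

Now assume (i), and apply Lemma~\ref{lem:cover} to $F:=\RR\setminus\log U$. Let $\xi$ collect the pairs $(\log\kappa_j,\log\omega_j)$ of the sharp profiles, for which $c_j=\kappa_jc_*$. We let $\xi$ vary in a small neighborhood of the value $\xi^\circ$ supplied by the lemma.

\emph{Construction of the loop.} For small $\epsilon>0$, put $\pi_j(s):=(s+\epsilon)^2+\omega_j^2$, $j=0,\dots,J$. For $j\ge1$, define real numbers $u_j,v_j$ by
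\[
\ii\omega_ju_j+v_j=c_j(1+\ii\omega_j)^2,
\]
and write
\[
W:=\sum_{j=1}^J\frac{u_js+v_j}{\pi_j(s)}=\frac{N_W}{D_W},\qquad D_W:=\prod_{j=1}^J\pi_j.
\]
Take $D=D_\nom=(s+1)^3$, $N_\nom=\pi_0$, and
\begin{align*}
N&=\pi_0-2\mu c_0\epsilon s,\qquad \mu\in[0,1],\\
C&=\frac{(s+1)^3N_W}{c_0(s+1)^2D_W-\pi_0N_W}.
\end{align*}
The family has the form \eqref{eq:family}, and its pairs are coprime because $N(-1)>0$. The controller is the one with Youla parameter $(s+1)W/c_0$ \citep{ZhouDoyle98}. It is proper, of order at most $2J+2$. Its displayed representation gives $\chi=c_0(s+1)^5D_W$, which is Hurwitz. A common factor of $N_C$ and $D_C$ divides $\chi$, so cancelling it only removes a Hurwitz factor from $\delta$.

By \eqref{eq:nom}, $\delta(s;\tau;P_\nom)$ is Hurwitz. With $T:=N_\nom N_C/\chi=\pi_0W/(c_0(s+1)^2)$, we have $p_N/(\chi D_Q)=Q+TS$. Therefore
\begin{equation}\label{eq:H}
\begin{split}
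&\frac{\delta(s;\tau;P)}{\delta(s;\tau;P_\nom)}=1-\mu\epsilon H(s),\\
&H(s):=\frac{2c_0s}{\pi_0(s)}Q(\tau s)+\frac{2sW(s)}{(s+1)^2}S(\tau s).
\end{split}
\end{equation}
At $\epsilon=0$, the residue $\gamma_j$ of $H$ at $\ii\omega_j$ is $c_0Q(\ii\tau\omega_0)$ for $j=0$ and $c_jS(\ii\tau\omega_j)$ for $j\ge1$. Thus $\re\gamma_j=f_j(x)$.

\emph{Location of the roots.} All estimates in this step are uniform in $\tau\in(0,\infty)$, $\mu\in[0,1]$, and $\xi$ near $\xi^\circ$. The filter is analytic and bounded in a sector $|\arg z|\le\pi/2+\alpha$ with $\alpha>0$, and this sector is invariant under multiplication by $\tau$. Choose $\rho>0$ so that the closed discs of radius $2\rho$ about the points $\pm\ii\omega_j$ are disjoint, lie in the sector, and avoid $-1$.

For small $|\epsilon|$, $H$ is bounded on the closed right half-plane outside the concentric discs of radius $\rho$. So $1-\mu\epsilon H$ has no zero there. On the larger disc about $\ii\omega_j$, the function
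\[
\Psi_j(s):=(s+\epsilon-\ii\omega_j)H(s)
\]
is analytic, and $\Psi_j$ and $\partial_\epsilon\Psi_j$ are bounded. By Cauchy's estimate, $\Psi_j'$ is bounded on the smaller disc. For $\epsilon>0$ and $s=\ii\omega_j+\epsilon\zeta$ in the closed right half of that disc, the equation $1-\mu\epsilon H(s)=0$ is equivalent to
\begin{equation}\label{eq:fix}
\zeta=-1+\mu\Psi_j(\ii\omega_j+\epsilon\zeta).
\end{equation}
If $M$ bounds $|\Psi_j|$, every solution satisfies $|\zeta|\le M+1$. For small $|\epsilon|$, the right side is a contraction of $|\zeta|\le M+2$. Hence \eqref{eq:fix} has a unique solution $\zeta_j$. By the implicit function theorem it is real-analytic in $(x,\mu,\epsilon,\xi)$, including at $\epsilon=0$, and
\[
\zeta_j=-1+\mu\gamma_j+O(\epsilon),\qquad \partial_\mu\zeta_j=\gamma_j+O(\epsilon).
\]
By conjugate symmetry, $\delta$ is Hurwitz if and only if $\re\zeta_j<0$ for all $j$.

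If $f_j(x)\le1/2$, then $\re\zeta_j<0$ for every $\mu$. If $f_j(x)>1/2$, then $\re\zeta_j$ increases with $\mu$. Thus only $\mu=1$ needs to be tested. With $\tilde f_j:=1+\re\zeta_j|_{\mu=1}$, we obtain, for small $\epsilon>0$,
\begin{equation}\label{eq:crit}
e^x\in\Rcal\iff\tilde f_j(x)<1\ \text{ for } j=0,\dots,J,
\end{equation}
where $\tilde f_j=f_j+O(\epsilon)$ uniformly on $\RR$.

\emph{Exact placement of the endpoints.} Let $[a_j,b_j]$ be the window of a sharp profile at $\xi^\circ$. For all sharp profiles together, impose the equations
\[
\begin{cases}
\tilde f_j(a_j)=\tilde f_j(b_j)=1&\text{if }a_j<b_j,\\
\tilde f_j(a_j)=1,\ \tilde f_j'(a_j)=0&\text{if }a_j=b_j.
\end{cases}
\]
They hold at $(\epsilon,\xi)=(0,\xi^\circ)$. Their Jacobian in $\xi$ at this point is block diagonal, with blocks
\[
\begin{bmatrix}1&f_j'(a_j)\\1&f_j'(b_j)\end{bmatrix}
\quad\text{or}\quad
\begin{bmatrix}1&0\\0&f_j''(a_j)\end{bmatrix}.
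\]
These blocks are nonsingular because $\psi''<0$ on $I_*$. The implicit function theorem gives a solution $\xi(\epsilon)$ that tends to $\xi^\circ$ as $\epsilon\to0$.

With this choice, each $\tilde f_j$ converges to the original profile, uniformly on $\RR$ and in $C^2$ on compact sets. Fix a small $\epsilon>0$. For a sharp profile, $\tilde f_j$ is strictly concave on the corresponding translate of $I_*$ and less than $1$ outside it. The imposed equations then give
\[
\{x:\tilde f_j(x)\ge1\}=[a_j,b_j]\subseteq F.
\]
By Lemma~\ref{lem:cover}, every coarse $\tilde f_j$ is less than $1$ outside $F$, and at each point of $F$ outside the windows some coarse $\tilde f_j$ exceeds $1$. Now \eqref{eq:crit} yields $\Rcal=U$. The bound on $J$ gives the bound on the controller order.
\end{proof}

\begin{remark}
The linear growth in $K$ is optimal for each fixed filter, since Theorem~\ref{thm:upper} forces $n+n_C\ge K/(224\,l)$ in any realization. The loops constructed in Theorems~\ref{thm:lower} and~\ref{thm:real} contain lightly damped modes, and no claim is made about their stability margins.
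\end{remark}

\section{Numerical Example}\label{sec:ex}

Fix $0<\tau_1\le\tau_2$, put $b_i:=1/\tau_i$, and consider
\begin{gather*}
Q(z)=\frac1{z+1},\qquad C(s)=1,\qquad P(s)=\frac{s+1}{s^2+\alpha_0},\\
b_1b_2\le1+\alpha_0\le(1+b_1)(1+b_2),
\end{gather*}
with the nominal model at the upper endpoint. Then
\begin{align*}
\frac{\delta}{s+1}={}&\tau s^3+(1+\tau)s^2+\big(1+(1+\alpha_0)\tau\big)s\\
&+(1+b_1)(1+b_2).
\end{align*}
All coefficients are positive. The remaining Routh--Hurwitz inequality is tightest at the lower endpoint of $\alpha_0$, where it reads $(1-b_1\tau)(1-b_2\tau)>0$. Hence
\[
\Rcal=(0,\tau_1)\cup(\tau_2,\infty),
\]
which attains the count in Theorem~\ref{thm:lower} for $l=1$ and $m=2$. For instance, $\alpha_0\in[1,5]$ gives $(0,0.5)\cup(1,\infty)$, and $\alpha_0\in[0,3]$ excludes only $\tau=1$.

In contrast, consider
\[
Q(z)=\frac{5z^4+10z^2+1}{(z+1)^5}=\frac12+\frac12\Big(\frac{1-z}{1+z}\Big)^5 .
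\]
Here $Q(\ii\theta)=(1+e^{-10\ii\arctan\theta})/2$, and $10\arctan\theta$ ranges over $(0,5\pi)$. Every value is therefore attained at two or more positive frequencies. By Theorem~\ref{thm:real}, no interval family, nominal model, and controller give $\Rcal=(0,1)\cup(1,\infty)$ with this filter. By Lemma~\ref{lem:peak}, five is the lowest order at which this obstruction appears.

\end{document}
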